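# A Short Proof of Stability for Mixtures of Autoregressive Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zeevi, Meir and Adler gave conditions under which a mixture of autoregressions with state dependent weights, or MixAR process, is geometrically ergodic. We prove their result, for first order and for general order, from first principles. The proof applies Doeblin's subtraction argument to a set of initial laws with bounded moments. Running the process lowers these moments, and the gain pays for removing a small common component and renormalizing. Existence, uniqueness and the geometric rate all follow from this observation, and no ergodic theorem for Markov chains is quoted. We also correct the treatment of ties in the first order statement, and give a short proof of the accompanying approximation theorem.

KEY WORDS: MixAR processes, geometric ergodicity, Doeblin's argument, Harris' theorem, mixtures of experts.

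## 1 Introduction

Stability of a non-linear time series model is usually proved in two stages. One checks irreducibility, aperiodicity and a drift inequality for the vector of lagged values, and then appeals to a general theorem on Markov chains [see, e.g., Meyn and Tweedie (1993)]. Most of the work is hidden in the second stage.

Zeevi, Meir and Adler (2000), henceforth ZMA, took this route for MixAR processes. In such a process each observation is drawn from one of $m$ Gaussian autoregressions of order $d$, chosen with probabilities that depend on the last $d$ observations. The construction adapts the *mixtures of experts* of Jacobs *et al.* (1991) to time series. The principal result of ZMA is geometric ergodicity, under one condition for $d=1$ and another for general $d$.

This note offers the following.

1. A single self-contained argument for both forms of the stability result; see Theorems 5.1 and 5.2.
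2. A counterexample to the first order statement when extreme weighting functions have equal slopes, and a formulation that covers this case; see Remark 5.1.
3. A direct proof of ZMA's approximation theorem under fewer assumptions; see Theorem 6.1.

Section 2 fixes notation. Section 3 reviews earlier proofs, and Section 4 explains the idea of the present one. The theorems are stated in Sections 5 and 6, numbered as in ZMA, and Section 7 concludes. Appendix A contains the proofs.

## 2 Model Formulation

Let $\mathbb X=(X_t)$ be a real valued process with lag vector $X_{t-d}^{t-1}=(X_{t-1},\dots,X_{t-d})$. Write $\phi(\cdot\,;u,\sigma)$ for the Gaussian density with mean $u$ and standard deviation $\sigma>0$.

**Definition 2.1** *We call $\mathbb X$ a MixAR$(m;d)$ process if, given the past and $X_{t-d}^{t-1}=\mathbf x$, the observation $X_t$ has density*

$$p(z|\mathbf x)=\sum_{j=1}^m g_j(\mathbf x)\,\phi(z;\boldsymbol\theta_j^T\mathbf x+\theta_{j,0},\sigma_j),\qquad g_j(\mathbf x)=\frac{\exp(\mathbf a_j^T\mathbf x+b_j)}{\sum_{k=1}^m\exp(\mathbf a_k^T\mathbf x+b_k)}. \tag{1}$$

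The lag vectors form a Markov chain on $\mathbb R^d$. Its kernel $P$ moves $\mathbf x$ to $(Z,x_1,\dots,x_{d-1})$, where $Z$ has density $p(\cdot|\mathbf x)$. A *law* is a Borel probability measure on $\mathbb R^d$, and $\mu P^n$ is the law after $n$ steps from the initial law $\mu$. A law $\pi$ is *invariant* if $\pi P=\pi$; starting from it makes $\mathbb X$ strictly stationary. We write $\delta_{\mathbf x}$ for the point mass at $\mathbf x$, and

$$\|\mu-\mu'\|=\sup_B|\mu(B)-\mu'(B)|$$

for the total variation distance. This distance is at most 1, is not increased by $P$, and makes the set of laws a complete metric space.

## 3 Relation to Other Proofs

ZMA rely on Theorem 16.0.2 of Meyn and Tweedie (1993). For $d=1$ they verify its drift condition by evaluating Gaussian integrals of a piecewise linear function. We use the same function, which goes back to the work of Petruccelli and Woolford (1984) on threshold models. For general $d$ they bound products of random companion matrices and pass to a skeleton chain. Later treatments of related mixtures also rest on general Markov chain theory [cf. Carvalho and Skoulakis (2005) and Saikkonen (2007)].

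The shortest complete proof that we know how to assemble from the literature is as follows. One constructs a Lyapunov function for the lag vector, such as a suitably weighted sum over its coordinates. One then minorizes $P^d$ on compact sets and reproduces an elementary proof of Harris' theorem. In the proof of Hairer and Mattingly (2011), a parameter in a weighted norm is tuned so that the kernel contracts, with separate estimates for small and large values of the Lyapunov function. Cañizo and Mischler (2021, §3) shorten this further. They derive a local contraction lemma from the Jordan decomposition of a difference of laws, and distinguish whether its weighted norm is relatively small or large. This yields coupled recursions for two norms, which are controlled by the eigenvalues of a $2\times2$ matrix.

From that route we keep the minorization, Markov's inequality and the final Cauchy sequence. We dispense with the Lyapunov function for the lag vector, the second norm, the Jordan decomposition, the case distinction and the eigenvalue calculation. They are replaced by a one-line induction on moments and the inequality $(R-1)/(1-\kappa)\le R$ for $\kappa\le 1/R$.

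Repeated subtraction of a common component is Doeblin's idea, and it underlies the lower bound function method of Lasota and Yorke [see Lasota and Mackey (1994, Ch. 5), where a moment bound is used to produce such a component]. The closest antecedent known to us is an argument for expanding maps in Korepanov, Kosloff and Melbourne (2019). There the transfer operator improves a regularity bound on densities, leaving room to subtract a constant and stay in the same class. We borrow this mechanism, with moments in place of regularity. Forré (2026) also runs Doeblin's argument on a restricted class of laws, namely those dominated by a multiple of $\pi$. That approach assumes that $\pi$ exists and gives no rate.

## 4 On Moments and Minorization

Doeblin's condition asks for a law $U$ and a constant $\kappa>0$ such that every law $\mu$ satisfies

$$\mu P^d=\kappa U+(1-\kappa)\tilde\mu$$

for some law $\tilde\mu$. The first term cancels when two initial laws are compared, and iteration gives a geometric rate. The condition fails even for a stable AR(1) process with non-zero slope, since $\mu$ may lie arbitrarily far from the origin.

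The iteration needs less. It is enough that the identity hold on a set $\mathcal M$ of laws, *with $\tilde\mu$ again in $\mathcal M$*. We take for $\mathcal M$ the laws whose coordinates have moments at most $R$. All of them give mass at least $1/2$ to one compact set, and this supplies $U$. After $d$ steps the moments are at most $R-1$. Passing to $\tilde\mu$ multiplies them by at most $1/(1-\kappa)$, so for small $\kappa$ we are back in $\mathcal M$.

## 5 Probabilistic Properties

Consider first $d=1$. Label the components so that $a_1\le\dots\le a_m$, and put

$$J_-=\{i:a_i=a_1\},\qquad J_+=\{j:a_j=a_m\}.$$

These are the components that retain positive weight as $x\to-\infty$ and $x\to+\infty$ respectively.

**Theorem 5.1** *Suppose that a MixAR$(m;1)$ model satisfies $\theta_i<1$, $\theta_j<1$ and $\theta_i\theta_j<1$ for all $i\in J_-$ and $j\in J_+$. Then $P$ has exactly one invariant law $\pi$, and there are constants $C<\infty$ and $r>1$ such that*

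$$\|P^n(\mathbf x,\cdot)-\pi\|\le C(1+|\mathbf x|)\,r^{-n}\qquad\text{for all }\mathbf x\text{ and all }n\ge0. \tag{2}$$

**Remark 5.1** If $a_1<a_2$ and $a_{m-1}<a_m$, the hypothesis is exactly that of ZMA:

$$\theta_1<1,\qquad\theta_m<1,\qquad\theta_1\theta_m<1.$$

Their statement permits ties, but their proof uses the fact that a single weight tends to 1 in each direction. With ties these three inequalities do not suffice.

Take $m=2$, $g_1=g_2=1/2$, $\theta_1=1/2$, $\theta_2=-8$, zero intercepts and unit variances. The slopes $A_1,A_2,\dots$ used at successive steps are i.i.d. with $\mathbb E\log|A_1|=\log2>0$. Given the slopes and $X_0=x$, the variable $X_n$ is Gaussian with standard deviation at least $|A_2\cdots A_n|$, which tends to infinity almost surely. Hence $P^n(x,B)\to0$ for every $x$ and every bounded $B$, and there is no invariant law.

For general $d$, let $\theta_{j,k}$ be the $k$-th entry of $\boldsymbol\theta_j$, and set $\alpha_k=\max_j|\theta_{j,k}|$ for $k=1,\dots,d$.

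**Theorem 5.2** *Suppose that, for a MixAR$(m;d)$ model, every zero of*

$$\mathcal P(z)=z^d-\sum_{k=1}^d\alpha_kz^{d-k}$$

*satisfies $|z|<1$. Then $P$ has exactly one invariant law $\pi$, and (2) holds for some $C<\infty$ and $r>1$.*

## 6 Approximating Prediction Functions

The one step predictor of the model (1) is

$$f_m(\mathbf x)=\sum_{j=1}^m g_j(\mathbf x)\,(\boldsymbol\theta_j^T\mathbf x+\theta_{j,0}).$$

Such functions can approximate the predictor of any stationary process.

**Theorem 6.1** *Let $\mathbb X$ be strictly stationary with $\mathbb E|X_t|^q<\infty$, where $1\le q<\infty$. Let $\mu$ be the law of $X_{t-d}^{t-1}$, and let $f(\mathbf x)=\mathbb E[X_t|X_{t-d}^{t-1}=\mathbf x]$. For each $\epsilon>0$ there are an integer $m$ and a stationary MixAR$(m;d)$ process whose predictor satisfies $\|f-f_m\|_{L^q(\mu)}<\epsilon$.*

**Remark 6.1** ZMA also assume that $\mathbb X$ is Markov of order $d$ and that $\mu$ has a bounded continuous density, and they quote an earlier approximation theorem. On compact sets, Nguyen, Lloyd-Jones and McLachlan (2016) obtain denseness from the Stone–Weierstrass theorem. We write down a Nadaraya–Watson type smoother instead, using the known correspondence between Gaussian and logit weights [cf. Nguyen and Chamroukhi (2017)].

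## 7 Concluding Remarks

The stability proof uses two properties of the model: a positive continuous conditional density, and a bound on one conditional moment. It therefore applies equally to other noise distributions with positive continuous densities and finite means. Theorem 5.2 also holds for arbitrary continuous weights. As is usual with minorization arguments, the resulting value of $r$ may be far from the best one.

## A Proofs of Theorems

Both stability theorems are instances of the next proposition, which we prove directly after deducing them.

**Proposition A.1** *Let $v:\mathbb R\to[0,\infty)$ be continuous, with $v(0)=0$ and $v(u)\to\infty$ as $|u|\to\infty$. Suppose that*

$$\int v(z)\,p(z|\mathbf x)\,dz\le\sum_{k=1}^d\beta_kv(x_k)+c\qquad\text{for all }\mathbf x\in\mathbb R^d, \tag{3}$$

*where $c>0$, $\beta_k\ge0$ and $\beta=\sum_k\beta_k<1$. Then $P$ has exactly one invariant law $\pi$, and there is $\kappa\in(0,1)$ such that, for all $\mathbf x$ and $n$,*

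$$\|P^n(\mathbf x,\cdot)-\pi\|\le\big(2+\max_kv(x_k)\big)(1-\kappa)^{\lfloor n/d\rfloor}. \tag{4}$$

In both applications $v$ grows linearly, so (4) gives (2) with $r=(1-\kappa)^{-1/d}$.

**Proof of Theorem 5.1:** Let $s_0$ be the largest of $0$ and the numbers $-\theta_i$, $i\in J_-$. By hypothesis $-s_0\theta_j<1$ for all $j\in J_+$, and this remains true with some $s>s_0$ in place of $s_0$. Set

$$v(u)=\max(u,-su),\qquad \beta=\max_{i\in J_-,\,j\in J_+}\max\{\theta_i,\,-\theta_i/s,\,\theta_j,\,-s\theta_j\}\in[0,1).$$

Then $v(\theta_kx)\le\beta v(x)$ when $x\ge0$ and $k\in J_+$, and also when $x\le0$ and $k\in J_-$. On each half-line the remaining weights decay exponentially, because $g_k(x)\le\exp\{(a_k-a_l)x+b_k-b_l\}$ for $l=1,m$. The corresponding terms $g_k(x)v(\theta_kx)$ are therefore bounded there, and

$$\sum_kg_k(x)\,v(\theta_kx)\le\beta v(x)+c_1\qquad(x\in\mathbb R)$$

for some $c_1>0$. Since $v$ is subadditive, (3) holds with $c=c_1+\max_k\mathbb E\,v(\theta_{k,0}+\sigma_k\xi)$, where $\xi$ is standard Gaussian. ■

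**Proof of Theorem 5.2:** The real monic polynomial $\mathcal P$ has no zero in $[1,\infty)$, so $1-\sum_k\alpha_k=\mathcal P(1)>0$. By the triangle inequality, (3) holds with $v(u)=|u|$, $\beta_k=\alpha_k$ and $c=\max_j(|\theta_{j,0}|+\sigma_j)$. ■

**Proof of Proposition A.1:** Put $R=(1+c)/(1-\beta)>1$, so that $\beta R+c=R-1$. Let

$$\mathcal M=\Big\{\text{laws }\mu:\ \int v(x_k)\,\mu(d\mathbf x)\le R\ \text{ for }k=1,\dots,d\Big\}.$$

We call these $d$ integrals the *moments* of $\mu$.

$1^0$. *The moments drop.* Start the process from $\mu\in\mathcal M$. By (3) and induction, every new observation satisfies $\mathbb E\,v(X_t)\le\beta R+c=R-1$. Thus $\mu P^n\in\mathcal M$ for all $n$. After $d$ steps all coordinates are new, so the moments of $\mu P^d$ are at most $R-1$.

$2^0$. *A common part can be removed.* By Markov's inequality, every $\mu\in\mathcal M$ gives mass at least $1/2$ to the compact set $K=\{\mathbf x:\sum_kv(x_k)\le2dR\}$. The density of $P^d(\mathbf x,\cdot)$ at $\mathbf y$ is

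$$\prod_{k=1}^dp(y_k\,|\,y_{k+1},\dots,y_d,x_1,\dots,x_k).$$

It is positive and continuous in $(\mathbf x,\mathbf y)$, so it is at least $2\kappa$ on $K\times[0,1]^d$ for some $\kappa\in(0,1/R]$. Hence $\mu P^d\ge\kappa U$ for every $\mu\in\mathcal M$, where $U$ is the uniform law on $[0,1]^d$. It follows that

$$T\mu=\frac{\mu P^d-\kappa U}{1-\kappa}$$

is a law. By $1^0$ its moments are at most $(R-1)/(1-\kappa)\le R$. So $T$ maps $\mathcal M$ into itself.

$3^0$. *Iteration.* For $\mu,\mu'\in\mathcal M$ we have $(\mu-\mu')P^d=(1-\kappa)(T\mu-T\mu')$. Writing $n=Nd+\ell$ with $0\le\ell<d$, we obtain

$$(\mu-\mu')P^n=(1-\kappa)^N\,(T^N\mu-T^N\mu')P^\ell. \tag{5}$$

Since any two laws are at distance at most 1,

$$\|\mu P^n-\mu'P^n\|\le e_n:=(1-\kappa)^{\lfloor n/d\rfloor}. \tag{6}$$

$4^0$. *Conclusion.* Take $\mu=\delta_{\mathbf 0}$ and $\mu'=\delta_{\mathbf 0}P^i$ in (6), with $i\ge0$ arbitrary. This shows that $(\delta_{\mathbf 0}P^n)$ is a Cauchy sequence and that its limit $\pi$ satisfies $\|\delta_{\mathbf 0}P^n-\pi\|\le e_n$. Moreover $\pi P=\lim_n\delta_{\mathbf 0}P^{n+1}=\pi$.

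Given $\mathbf x$, put $w=1/(1+\max_kv(x_k))$. The law $w\delta_{\mathbf x}+(1-w)\delta_{\mathbf 0}$ lies in $\mathcal M$. Comparing it with $\delta_{\mathbf 0}$ in (6) gives $\|\delta_{\mathbf x}P^n-\delta_{\mathbf 0}P^n\|\le e_n/w$, and (4) follows by the triangle inequality.

Finally, if $\pi'$ is any invariant law, then $\pi'(B)=\int P^n(\mathbf x,B)\,\pi'(d\mathbf x)\to\pi(B)$ by bounded convergence. Hence $\pi'=\pi$. ■

**Remark A.1** The argument also gives the weighted convergence provided by Harris' theorem. Let $\psi$ be bounded and measurable with $|\psi(\mathbf y)|\le1+\sum_kv(y_k)$. Both laws on the right of (5) lie in $\mathcal M$, so the integrals of $\psi$ under $\mu P^n$ and $\mu'P^n$ differ by at most $2(1+dR)e_n$. Step $4^0$ then yields (4), with the extra factor $2(1+dR)$, uniformly over all such $\psi$.

**Proof of Theorem 6.1:** By Jensen's inequality $f\in L^q(\mu)$, so there is a bounded continuous $h$ with $\|f-h\|_{L^q(\mu)}<\epsilon/2$. Fix a dense sequence $(\mathbf z_j)$ in $\mathbb R^d$. For each $m$ consider the model with

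$$\boldsymbol\theta_j=\mathbf 0,\quad\theta_{j,0}=h(\mathbf z_j),\quad\sigma_j=1,\quad\mathbf a_j=2m\mathbf z_j,\quad b_j=-m|\mathbf z_j|^2\qquad(1\le j\le m).$$

It has a stationary version by Theorem 5.2, since $\mathcal P(z)=z^d$. Its weights $g_j(\mathbf x)$ are proportional to $\exp(-m|\mathbf x-\mathbf z_j|^2)$.

Fix $\mathbf x$ and $\rho>0$. For all large $m$, one of $\mathbf z_1,\dots,\mathbf z_m$ lies within $\rho$ of $\mathbf x$. The indices with $|\mathbf x-\mathbf z_j|>2\rho$ then have total weight at most $me^{-3m\rho^2}$, and so

$$|f_m(\mathbf x)-h(\mathbf x)|\le\sup_{|\mathbf z-\mathbf x|\le2\rho}|h(\mathbf z)-h(\mathbf x)|+2me^{-3m\rho^2}\sup|h|.$$

Letting $m\to\infty$ and then $\rho\to0$ shows that $f_m\to h$ pointwise. Since $|f_m|\le\sup|h|$, bounded convergence gives $\|f_m-h\|_{L^q(\mu)}<\epsilon/2$ for large $m$. ■
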